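\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Cost of Stable Iterates under Nonsummable Errors\\ in Explicit Algorithms for Monotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After Tikhonov regularization with parameter $\epsilon$, all iterates of the proximal point algorithm with nonsummable errors of size $\delta$ stay within $O(\delta/\epsilon)$ of the error-free iterates. We study the cost of this property for algorithms that, like Tseng's, only evaluate a monotone $L$-Lipschitz operator. Let $\kappa=L/\epsilon$ be large, let $a$ bound the norm of the regularized solution, and suppose that $\beta=\ln(\epsilon a/\delta)\ge C\ln^2\kappa$. In an infinite-dimensional separable Hilbert space, every deterministic algorithm that finds this solution within $a/4$ and keeps \emph{all its iterates} stable in the above sense needs $\Omega(\kappa\min\{\kappa,\beta/\ln^2\kappa\})$ evaluations, while $O(\kappa\min\{\kappa,\beta\})$ evaluations suffice. Thus, at a fixed target accuracy and up to a factor $\ln^2\kappa$, the cost grows linearly with the number of correct digits in each evaluation until it saturates at $\kappa^2$.
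\end{abstract}

\section{Introduction and Motivations}

We consider the \emph{composite monotone inclusion} $0\in Ax+Bx$ in a Hilbert space $\Hh$, where $A$ is maximally monotone and $B:\Hh\to\Hh$ is monotone and $L$-Lipschitz continuous. Its \emph{Tikhonov regularization} is
\begin{equation}\label{reg}
0\in\widetilde Ax+Bx,\qquad \widetilde A:=A+\epsilon I .
\end{equation}
Denote the solution of \eqref{reg} by $x^*$, suppose that $\|x^*\|\le a$, and put $\kappa:=L/\epsilon\ge1$.

The classical theory of inexact proximal methods \cite{Roc} requires summable errors. Le, Mordukhovich and Th\'era \cite{LMT} assume only that each error has norm at most $\delta$; see also \cite{LMT2}. They study the \emph{Inexact Proximal Point Algorithm} (\textbf{IPPA}) and the \emph{Inexact Tseng Algorithm} (\textbf{ITA}, based on \cite{Tseng}) in the common form
\begin{equation}\label{iter}
x_{k+1}=Tx_k+t_{k+1},\qquad\|t_{k+1}\|\le\delta .
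\end{equation}
With stepsize $\gamma$, a contractive property of $T$ brings both algorithms within $O(\delta/(\gamma\epsilon))$ of $x^*$. R-continuity then bounds the distance to the original solution set.

The two contractive properties are different. The map $T$ of \textbf{IPPA} is a contraction, so \emph{every} computed iterate lies within $O(\delta/(\gamma\epsilon))$ of the corresponding error-free iterate. We call this property \emph{stability}. For \textbf{ITA}, the proof of \cite[Lemma~4]{LMT} gives the pointwise inequality
\begin{equation}\label{quasi}
\|Tx-x^*\|\le\sqrt{1-\gamma\epsilon}\,\|x-x^*\|\quad\text{whenever }\gamma^2L^2\le1-2\gamma\epsilon .
\end{equation}
This suffices for the asymptotic estimate of \cite{LMT}, but it says little about the computed trajectory before it reaches the error level. We ask whether \textbf{ITA}, or any other algorithm that only evaluates $B$, can be as stable as \textbf{IPPA}, and at what cost. The answer depends on the \emph{precision}
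\[
\beta:=\ln(\epsilon a/\delta),
\]
where from now on $\delta$ bounds the error in each evaluation of $B$. If stability is not required, \eqref{quasi} shows that $O(\kappa)$ evaluations locate $x^*$ within $a/4$.

Our \emph{first goal} is to record that two classical schemes achieve this accuracy stably, with $O(\kappa(\beta+\ln\kappa))$ and $O(\kappa^2)$ evaluations. The former computes every proximal step to full precision, which looks wasteful for so coarse a target. Our \emph{second and main goal} is to show that this cannot be substantially improved. For $\kappa$ large and $\beta\ge C\ln^2\kappa$, the least number $N_*$ of evaluations needed by a stable deterministic algorithm in infinite dimensions satisfies
\begin{equation}\label{law}
c\,\kappa\min\Big\{\kappa,\frac{\beta}{\ln^2\kappa}\Big\}\le N_*\le C\kappa\min\{\kappa,\beta\}.
\end{equation}
The lower bound holds already for $A=0$. The algorithm may know $\delta$ and needs to be stable at this one tolerance only. Its rules may be nonlinear and discontinuous.

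The closest earlier works are the following. Attia and Koren \cite{AK1} proved that Nesterov's method can amplify a perturbation exponentially. We borrow their idea of changing the derivative of the operator near the individual iterates. In \cite{AK2}, they stabilized the output of accelerated methods at the price of logarithmic factors and asked whether these factors can be removed. In the reproducibility framework of \cite{Ahn}, Zhang, Yang, Karbasi and He \cite{ZYKH} obtained regularized and proximal algorithms for convex-concave problems with optimal deviation of the output, again with logarithmic overhead. The lower bounds in these papers concern one particular method, or else deviation and complexity separately. We know of no earlier lower bound on the number of evaluations that grows with the precision while the accuracy stays fixed. Our requirement concerns all iterates, and so we do not settle the question of \cite{AK2}. In numerical integration, the related property of B-stability \cite{BB} is available only to implicit methods. Estimate \eqref{law} may be viewed as the cost of imitating implicitness by explicit evaluations.

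Section~\ref{s2} contains the definitions and two auxiliary facts. The upper and lower bounds are proved in Sections~\ref{s3} and~\ref{s4}, respectively. Section~\ref{s5} lists the questions that remain open.

\section{Preliminaries from Nonlinear Analysis}\label{s2}

Throughout, $\Hh$ is a real, separable, infinite-dimensional Hilbert space, and $c,C$ denote positive absolute constants. If $F$ is maximally monotone, then its resolvent $J_F:=(I+F)^{-1}$ and the map $I-J_F$ are nonexpansive. If $F$ is also $\alpha$-strongly monotone, then $J_F$ is $(1+\alpha)^{-1}$-Lipschitz; see \cite{BC}. \emph{Kirszbraun's theorem} states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. \emph{Bernstein's inequalities} \cite{Zyg} state that a trigonometric polynomial $f$ of degree at most $m$ satisfies
\begin{equation}\label{bern}
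\max_\R|f'|\le m\max_\R|f|,\qquad |f(\zeta)|\le e^{m|\operatorname{Im}\zeta|}\max_\R|f|\quad(\zeta\in\C).
\end{equation}
A polynomial is \emph{multiaffine} if it has degree at most one in each variable. We write $|\cdot|_\infty$ for the maximum norm on $\C^n$ and for the induced matrix norm.

Let $\mathcal M$ be the class of monotone $L$-Lipschitz maps $B:\Hh\to\Hh$ such that the solution $x_B$ of $Bx+\epsilon x=0$ satisfies $\|x_B\|\le a$.

\begin{definition}
An {\sc algorithm with $N\ge1$ evaluations} is a family of Borel maps $\Phi_k:\Hh^{k-1}\to\Hh$, $k=1,\dots,N+1$, which may depend on $L,\epsilon,a,\delta$. Given $B$ and errors $e_1,\dots,e_N$, it generates the {\sc iterates}
\[
q_k=\Phi_k(g_1,\dots,g_{k-1}),\qquad g_k=Bq_k+e_k .
\]
This sequence is a {\sc $\delta$-run} for $B$ if all $\|e_k\|\le\delta$. It is the {\sc exact run}, denoted by $(q_k^B)$, if all $e_k=0$.
\end{definition}

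\begin{definition}\label{stab}
An algorithm is {\sc accurate} if $\|q^B_{N+1}-x_B\|\le a/4$ for all $B\in\mathcal M$. It is {\sc $(K,\delta)$-stable} if every $\delta$-run for every $B\in\mathcal M$ satisfies
\[
\|q_k-q_k^B\|\le K\delta/\epsilon,\qquad k=1,\dots,N+1 .
\]
\end{definition}

The scale $\delta/\epsilon$ is natural, since adding a constant of norm $\delta$ to $B$ can move $x_B$ by that amount.

\begin{lemma}\label{bdd}
For each $(K,\delta)$-stable algorithm there is $R_0<\infty$ such that all iterates of all $\delta$-runs for all $B\in\mathcal M$ have norm at most $R_0$.
\end{lemma}

\begin{proof}
Let $B\in\mathcal M$ and $0<t\le1$. Monotonicity gives $\langle x_{tB}/t-x_B,x_{tB}-x_B\rangle\le0$. By the Cauchy--Schwarz inequality, $(\|x_{tB}\|/t-\|x_B\|)(\|x_{tB}\|-\|x_B\|)\le0$, and so $\|x_{tB}\|\le\|x_B\|$. Thus $tB\in\mathcal M$ for all $t\in[0,1]$. Note also that $\|Bz\|\le L(2a+\|z\|)$.

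Put $m(t):=\max_k\|q_k^{tB}\|$. If $|t'-t|L(2a+m(t))\le\delta$, then the exact run for $tB$ is a $\delta$-run for $t'B$, and hence $m(t')\le m(t)+K\delta/\epsilon$. Starting at $t=0$, we may therefore take steps of lengths $\delta/[L(2a+m(0)+jK\delta/\epsilon)]$, $j=0,1,\dots$. These lengths do not depend on $B$, and their sum diverges. So $m(1)$ is bounded uniformly in $B$, and stability bounds the $\delta$-runs.
\end{proof}

The next lemma extends a rotation field on a disc to a bounded monotone map.

\begin{lemma}\label{bump}
For $\lambda\in\R$ and $\tau>0$, there is a monotone $6|\lambda|$-Lipschitz map $\Psi_{\lambda,\tau}$ on $\C=\R^2$ such that $|\Psi_{\lambda,\tau}|\le4|\lambda|\tau$ and $\Psi_{\lambda,\tau}(z)=i\lambda z$ for $|z|\le\tau$.
\end{lemma}

\begin{proof}
By scaling and conjugation, let $\lambda=\tau=1$. Put $\Psi(re^{i\theta}):=(\alpha(r)+i\eta(r))e^{i\theta}$, where $(\alpha,\eta)$ equals $(0,r)$ on $[0,1]$, $(3(r-1),r^2(2-r))$ on $[1,2]$, and $(3,0)$ on $[2,\infty)$. In the polar frame, the Jacobian is
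$\left(\begin{smallmatrix}\alpha'&-\eta/r\\ \eta'&\alpha/r\end{smallmatrix}\right)$, whose norm is less than $6$. Its symmetric part has a nonnegative diagonal and is diagonal outside $[1,2]$. On $[1,2]$, the symmetric part has determinant $9(r-1)/r-r^2(r-1)^2\ge0$.
\end{proof}

\section{Two Stable Algorithms}\label{s3}

In this section, $A$ is any maximally monotone operator, and its resolvent may also be inexact. Starting from $x_0=0$, consider the scheme
\begin{equation}\label{scheme}
z_{k,0}=x_k,\quad z_{k,j+1}=J_{\gamma\widetilde A}\big(x_k-\gamma(Bz_{k,j}+e_{k,j})\big)+y_{k,j},\quad x_{k+1}=z_{k,m},
\end{equation}
where $\|e_{k,j}\|\le\delta$ and $\|y_{k,j}\|\le\gamma\delta$. For $m=1$, this is the forward-backward method. For large $m$, it computes a proximal step by fixed-point iterations, as in \cite{Nem04}. Bars denote the error-free iterates.

\begin{theorem}\label{upper}
Let $0<\delta\le\epsilon a$. Suppose that either
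\begin{itemize}
\item[\rm(a)] $\gamma=1/(2L)$, $m=\lceil\log_2(12La/\delta)\rceil$ and $k_0=\lceil6\kappa\rceil$, or
\item[\rm(b)] $\gamma=\epsilon/L^2$, $m=1$ and $k_0=\lceil6\kappa^2\rceil$.
\end{itemize}
Then $\|\bar x_{k_0}-x^*\|\le a/4$, and $\|z_{k,j}-\bar z_{k,j}\|\le20\delta/\epsilon$ for all $k$ and $j$.
\end{theorem}

\begin{proof}
Each inner step is perturbed by at most $2\gamma\delta$. In case (b), the map $J_{\gamma\widetilde A}(I-\gamma B)$ has Lipschitz constant at most
\[
\frac{\sqrt{1+\gamma^2L^2}}{1+\gamma\epsilon}=(1+\kappa^{-2})^{-1/2}\le1-\frac1{4\kappa^2}.
\]
This gives the accuracy and bounds the deviation by $8\kappa^2\gamma\delta=8\delta/\epsilon$.

In case (a), the resolvent $J:=J_{\gamma(\widetilde A+B)}$ is $(1-\frac23\gamma\epsilon)$-Lipschitz and fixes $x^*$. The map $z\mapsto J_{\gamma\widetilde A}(x-\gamma Bz)$ is $\frac12$-Lipschitz and fixes $Jx$. Hence the exact outer step $T_m$ satisfies
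\[
\|T_mx-Jx\|\le2^{-m}\|x-Jx\|\le\frac{\gamma\delta}{6a}\|x-x^*\|\le\frac{\gamma\epsilon}6\|x-x^*\| .
\]
It follows that $\|\bar x_k-x^*\|\le(1-\frac1{4\kappa})^ka$, which gives the accuracy. For $u_k:=\|x_k-\bar x_k\|$, we get
\[
u_{k+1}\le\Big(1-\frac{2\gamma\epsilon}3\Big)u_k+\frac{\gamma\delta}{6a}(2a+u_k)+4\gamma\delta\le\Big(1-\frac{\gamma\epsilon}2\Big)u_k+\frac{13}3\gamma\delta,
\]
and so $u_k\le9\delta/\epsilon$. The inner deviations satisfy $v_0=u_k$ and $v_{j+1}\le u_k+v_j/2+2\gamma\delta$. Therefore $v_j\le2u_k+4\gamma\delta\le20\delta/\epsilon$.
\end{proof}

\section{Lower Bound for Stable Algorithms}\label{s4}

Fix an accurate $(K,\delta)$-stable algorithm with $K\ge2$, and put $n:=N+1$. By scaling, let $L=a=1$, so that $\epsilon=1/\kappa$ and $\ln(1/\delta)\ge\beta$. Until the statement of Theorem~\ref{main}, we assume that $\kappa$ exceeds a large absolute constant, that $N\le\kappa^2$, and that
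\begin{equation}\label{W}
\beta\ge\ln W,\qquad\text{where }\ \ln W:=C_1\ln\kappa\,\ln(K\kappa)
\end{equation}
and $C_1$ is a large absolute constant chosen last. Put $\Lambda:=K\kappa$. The letter $P$ denotes quantities of the form $(K\kappa)^C$, where $C$ may change from line to line but does not depend on $C_1$. In particular, $P/W$ is smaller than any required negative power of $K\kappa$.

The plan is as follows. We answer the algorithm with a skew linear operator plus a small nonlinear term that takes a new direction at every iterate. There is a range of scales in which few iterates have their nearest predecessor. Afterwards, we reinterpret a part of the nonlinear term as independent rotations near those iterates that are isolated in this range. Stability under all such reinterpretations restricts a certain polynomial so much that the output cannot be accurate.

\subsection*{Reduction to linear spans}

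Let $X$ be a finite-dimensional Euclidean space, and fix $s\in X$ with $\|s\|\le0.9$. Call $F:X\to X$ \emph{admissible} if $F$ is $\frac78$-Lipschitz, $F+\epsilon I$ is monotone, and $\|F(s)+2\epsilon s\|\le\epsilon/50$. For a linear isometry $U:X\to\Hh$, the operator
\[
B_F:=\epsilon I+UFU^*
\]
is then monotone and $1$-Lipschitz. Strong monotonicity of $B_F+\epsilon I$ gives $\|x_{B_F}-Us\|\le1/50$, and so $B_F\in\mathcal M$.

A \emph{rule} assigns answers $w_k=w_k(p_1,\dots,p_k)\in X$, $k\le n$, in a Borel way to points $p_1=0,p_2,\dots$ of $X$. We say that $F$ \emph{fits} the data $(p_j,w_j)_{j\le k}$ if $\|F(p_j)-w_j\|\le\delta/2$ for all $j\le k$. The next lemma adapts the standard random rotation technique; see, e.g., \cite{WS}.

\begin{lemma}\label{red}
Consider a rule whose data are always fitted by some admissible map. Then the rule produces data $(p_k,w_k)_{k\le n}$ with $p_k\in\operatorname{span}\{w_j\mid j<k\}$ such that:
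\begin{itemize}
\item[\rm(i)] $\|p_n-s\|\le0.27+2\Lambda\delta$;
\item[\rm(ii)] if an admissible $F$ fits these data and $F(V^\perp)\subset V^\perp$ for a subspace $V$, then the orthogonal projection $\Pi_V$ satisfies $\|\Pi_Vp_k\|\le3\Lambda\delta$ for all $k$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $R_0$ from Lemma~\ref{bdd}. Consider all pairs $(F,V)$ with $F$ admissible and $F(V^\perp)\subset V^\perp$. By the Arzel\`a--Ascoli theorem, there is a finite list of such pairs $(F',V')$ with the following property: each $(F,V)$ has a listed pair with $\|F-F'\|\le\delta/2$ on the ball of radius $R_0$ and $\|\Pi_V-\Pi_{V'}\|\le\delta/(4R_0)$. Each listed $F'$ defines the rule $w_k=F'(p_k)$.

Let $U$ be uniformly distributed among the isometries from $X$ into a finite-dimensional subspace $\Hh'\subset\Hh$. Any rule interacts with the algorithm as follows. Given $q_k$, put $Z_k:=\operatorname{span}\{w_j\mid j<k\}$, let $Up_k$ be the projection of $q_k$ onto $UZ_k$, and return $g_k:=\epsilon q_k+Uw_k$.

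The vectors $q_k,p_k,w_k$ are determined by $Uw_1,\dots,Uw_{k-1}$. Thus each step reveals $U$ at one vector determined in advance. By induction and rotation invariance, conditionally on $Uw_1,\dots,Uw_{k-1}$, the restriction of $U$ to $Z_k^\perp$ is a uniformly distributed isometry into $\Hh'\cap(UZ_k)^\perp$. Hence the conditional expectation of $\|U^*q_k-p_k\|^2$ is at most $\|q_k\|^2\dim X/(\dim\Hh'-\dim X)$. If $\dim\Hh'$ is large, Markov's inequality and a union bound provide one $U$ such that
\begin{equation}\label{good}
\|q_k\|\le R_0\ \Longrightarrow\ \|U^*q_k-p_k\|\le\delta/4
\end{equation}
for all $k$, both for the given rule and for all listed rules. Fix this $U$.

Suppose that, in one of these interactions, $\|q_j\|\le R_0$ for $j<k$ and an admissible $F$ fits $(p_j,w_j)_{j<k}$. Then \eqref{good} gives $\|g_j-B_Fq_j\|\le\delta$ for $j<k$. So $q_1,\dots,q_k$ begin a $\delta$-run for $B_F$, and $\|q_k\|\le R_0$. By induction, the interaction with the given rule is a $\delta$-run for $B_F$ whenever an admissible $F$ fits its data. Accuracy and stability now give $\|p_n-s\|\le\delta/4+\Lambda\delta+\frac14+\frac1{50}$, which proves (i).

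For (ii), take the listed pair $(F',V')$ close to $(F,V)$, and mark its interaction by primes. Since $\|p_j'\|\le\|q_j'\|$, the same induction shows that $(q_k')$ is a $\delta$-run for $B_F$. Hence $\|q_k-q_k'\|\le2\Lambda\delta$ and $\|p_k-p_k'\|\le2\Lambda\delta+\delta/2$. By invariance, all $p_k'$ and $w_k'$ lie in $V'^\perp$. Thus $\|\Pi_Vp_k'\|\le\delta/4$, and (ii) follows.
\end{proof}

\subsection*{The hard operator}

Put $\nu:=1/16$, $\ell:=\lfloor\kappa/1000\rfloor$, $M:=16(n+\ell)$ and $\sigma:=\epsilon/(2000n)$. Let $X$ be the space of functions from the grid $\Gamma:=\{2\pi j/M\mid0\le j<M\}$ to $\C^{n+2}$, regarded as a real space with $\|x\|^2=M^{-1}\sum_{\zeta\in\Gamma}\|x(\zeta)\|^2$. The standard basis vectors $f_0,\dots,f_{n+1}$ are identified with constant functions. Define the skew operator
\[
(\Xi x)(\zeta):=i\nu\cos\zeta\cdot x(\zeta).
\]
Let $\vartheta\in(0,1)$ solve $\vartheta^{-1}-\vartheta=4\epsilon/\nu$. Then $1-\vartheta\le32\epsilon$, and so $\vartheta^{3\ell}\ge0.9$. Put
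\begin{equation}\label{s}
s_0(\zeta):=\frac{2}{5\sqrt\ell}\sum_{j=0}^{4\ell}(-i\vartheta)^je^{ij\zeta},\qquad u_0(\zeta):=(2\epsilon+i\nu\cos\zeta)s_0(\zeta),
\end{equation}
and let $s:=s_0f_0$, $u:=u_0f_0$. We have $\|s\|\le0.9$. By the choice of $\vartheta$, only the frequencies $-1,0,4\ell,4\ell+1$ occur in $u_0$. The moduli of these four coefficients sum to at most $1/\sqrt\ell$.

Our rule is
\begin{equation}\label{rule}
w_k:=\Xi p_k-u+\xi_k,
\end{equation}
with $\xi_k$ defined as follows. Let $\hat p_k:=(p_k,\delta\one_{\{k\}})\in X\times\R^n$, where $\one_E$ denotes the indicator vector of $E$. Put
\[
d_{kj}:=\|\hat p_k-\hat p_j\|,\qquad d_1:=1,\qquad d_k:=\min_{j<k}d_{kj}\quad(k>1).
\]
Note that $d_k\ge\delta$. Set $\xi_1:=\sigma f_1$, $L_1:=\sigma$ and $L_k:=(1+2/n)L_{k-1}+\sigma$.

Suppose that $\hat p_j\mapsto\xi_j$, $j<k$, is $L_{k-1}$-Lipschitz. Call $j<k$ a \emph{neighbor} of $k$ if $d_{kj}\le nd_k$. Kirszbraun's theorem, followed by projection onto a convex hull, gives a convex combination $\bar\xi_k=\sum_jb_{kj}\xi_j$ over the neighbors such that $\|\bar\xi_k-\xi_j\|\le L_{k-1}d_{kj}$ for every neighbor $j$. We take the weights of least Euclidean norm, which is a Borel choice. For any other $j<k$, passing through the nearest predecessor of $k$ gives
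\[
\|\bar\xi_k-\xi_j\|\le L_{k-1}(2d_k+d_{kj})\le(1+2/n)L_{k-1}d_{kj}.
\]
Now set
\begin{equation}\label{xi}
\xi_k:=\sum_{j<k}b_{kj}\xi_j+\sigma d_kf_k .
\end{equation}
The extended map is $L_k$-Lipschitz, and $L_n\le e^2n\sigma\le\epsilon/250$.

At any stage, we may extend this map to $X\times\R^n$ and restrict it to $X\times\{0\}$. This gives an $(\epsilon/250)$-Lipschitz map $\xi:X\to X$ with
\begin{equation}\label{ext}
\|\xi(p_k)-\xi_k\|\le\delta/250,\qquad\|\xi(s)\|\le\epsilon/50 .
\end{equation}
Hence $x\mapsto\Xi x-u+\xi(x)$ is admissible and fits the data, so Lemma~\ref{red} applies. Fix the data it provides and the final map $\xi$. Write $p_k=\sum_{j<k}h_{kj}w_j$ with a real strictly lower triangular matrix $h$.

\subsection*{A sparse range of scales}

Let $Q:=\lfloor\ln(1/\delta)/\ln W\rfloor$. By \eqref{W}, $Q\ge\beta/(2\ln W)$. Among the disjoint intervals $(\delta W^{j-1},\delta W^j)$, $1\le j\le Q$, choose one, $(r_0,r_1)$, which contains $d_k$ for only
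\begin{equation}\label{m}
m\le n/Q
\end{equation}
indices $k$. Thus $\delta\le r_0$ and $r_1=Wr_0\le1$. Call $k$ \emph{fine} if $d_k\le r_0$, \emph{coarse} if $d_k\ge r_1$, and \emph{intermediate} otherwise.

Let $\mathcal G$ be the set of coarse indices $j$ such that $d_{kj}\ge r_1/2$ for all intermediate $k$. Coarse indices are at mutual distances at least $r_1$, so each intermediate index excludes at most one of them from $\mathcal G$. Hence \emph{at most $2m$ indices are neither fine nor in $\mathcal G$}.

For $j\in\mathcal G$, put $\mathcal C_j:=\{k\mid d_{kj}\le nr_0\}$. These sets are disjoint, and $\mathcal C_j$ consists of $j$ and some later fine indices. Following nearest predecessors shows that every index is within $nr_0$ of one that is not fine. Therefore
\begin{equation}\label{gap}
d_{kj}\ge r_1/2-nr_0\ge r_1/3\quad\text{for }k\notin\mathcal C_j .
\end{equation}

Let $\Delta:=I-(b_{kj})$ and $r:=r_1/(10n)\in(r_0,1)$. Let $\Delta_r$ agree with $\Delta$ in the rows $k$ with $d_k\le r$, and with $I$ in the other rows. Then $|\Delta_r|_\infty\le2$ and $|\Delta_r^{-1}|_\infty\le n$. If $d_k\le r$, then \eqref{gap} shows that $k$ and its neighbors lie either all inside $\mathcal C_j$ or all outside it. Hence
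\begin{equation}\label{cl}
\Delta_r\one_{\mathcal C_j}=\one_{\{j\}}\qquad(j\in\mathcal G).
\end{equation}

For $\omega\in\nu\cos\Gamma$ and $\varphi\in\C^n$, define
\[
G(\omega):=(I-i\omega h)^{-1}h,\qquad\|\varphi\|_*:=\frac{\sqrt M}{\sigma}\Big(\sum_{k=1}^n\frac{|(\Delta\varphi)_k|^2}{d_k^2}\Big)^{1/2}.
\]
For $\lambda\in[-\nu,\nu]^{\mathcal G}$ and $e\in\C^n$, consider the triangular, and hence uniquely solvable, system
\begin{equation}\label{sys}
t=h(i\omega t+e+\psi),\qquad\psi:=\sum_{j\in\mathcal G}i(\lambda_j-\omega)t_j\one_{\mathcal C_j}.
\end{equation}
The next lemma translates the stability of the algorithm into bounds for this system.

\begin{lemma}\label{test}
For all $\omega\in\nu\cos\Gamma$, $\varphi\in\C^n$ and all $k,j$, we have
\begin{equation}\label{lip}
|(G(\omega)\varphi)_k-(G(\omega)\varphi)_j|\le\|\varphi\|_*\,d_{kj}.
\end{equation}
Every solution of \eqref{sys} satisfies $|t|_\infty\le P|e|_\infty$. If $e=\one:=(1,\dots,1)$, then $|t|_\infty\le40\Lambda$.
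\end{lemma}

\begin{proof}
\emph{Step 1: a linear functional.} Write $\omega=\nu\cos\zeta$ with $\zeta\in\Gamma$. The complex linear functional
\[
v^*(x):=\sum_{k=1}^n\frac{(\Delta\varphi)_k}{\sigma d_k}\,x(\zeta)_k
\]
has norm $\|\varphi\|_*$. It vanishes at $s$ and $u$, and $v^*\circ\Xi=i\omega v^*$. By \eqref{xi}, $v^*(\xi_k)=\varphi_k$. Applying $v^*$ to \eqref{rule} and to $p_k=\sum_jh_{kj}w_j$ gives $v^*(p_k)=(G(\omega)\varphi)_k$. This proves \eqref{lip}.

\emph{Step 2: a reinterpretation of the data.} Put $\tau:=4\Lambda\delta$. We claim that no solution of \eqref{sys} with $|t|_\infty=\tau$ satisfies all of
\begin{equation}\label{bad}
\|e+\psi\|_*\le1,\qquad|e|_\infty\le\frac\delta{10},\qquad|\lambda_j-\omega||t_k-t_j|\le\frac\delta{10}\quad(j\in\mathcal G,\ k\in\mathcal C_j).
\end{equation}
Suppose that one does. Take $v^*$ for $\varphi:=e+\psi$, so that $v^*(p_k)=t_k$. The $f_{n+1}$-coordinates of $s,u,\xi_k,p_k,w_k$ vanish. By adding a multiple of $x(\zeta)_{n+1}$, we can therefore make the norm of $v^*$ equal to one while keeping all the identities above. Let $v$ be the unit vector representing $v^*$, and let $V:=\C v$. Then $\Pi_Vx=v^*(x)v$.

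For $j\in\mathcal G$, let $\chi_j:X\to[0,1]$ be $(8/r_1)$-Lipschitz, equal to one within $r_1/8$ of $p_j$, and equal to zero beyond $r_1/4$. Since $d_{kj}$ and $\|p_k-p_j\|$ differ by at most $2\delta$, the supports of these functions are disjoint, and \eqref{gap} gives $\chi_j(p_k)=(\one_{\mathcal C_j})_k$. Using Lemma~\ref{bump}, define
\[
F(x):=\Xi x-u+\Pi_{V^\perp}\xi(x)+\sum_{j\in\mathcal G}\chi_j(x)\,\Psi_{\lambda_j-\omega,\tau}(v^*(x))\,v .
\]
Almost everywhere, the Jacobian of $F$ is a monotone matrix of norm at most $13\nu$ plus a matrix of norm at most $\epsilon/250+4\tau/r_1\le\epsilon$. Also $F(s)+2\epsilon s=\Pi_{V^\perp}\xi(s)$. So $F$ is admissible, and clearly $F(V^\perp)\subset V^\perp$. For $k\in\mathcal C_j$, we have
\[
w_k-F(p_k)=\Pi_{V^\perp}(\xi_k-\xi(p_k))+\big(e_k+i(\lambda_j-\omega)(t_j-t_k)\big)v .
\]
For $k$ outside all $\mathcal C_j$, the same formula holds with the coefficient $e_k$ at $v$. By \eqref{ext} and \eqref{bad}, $F$ fits the data. Lemma~\ref{red}(ii) gives $\tau\le3\Lambda\delta$, a contradiction.

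\emph{Step 3: the bounds.} By homogeneity, we may normalize $|t|_\infty=\tau$. Since $d_k\ge\delta$, we have $\|e\|_*\le P|e|_\infty/\delta$. First take all $\lambda_j=\omega$, so that $\psi=0$. Step~2 then forces $|e|_\infty\ge\delta/P$. This means that $|G(\omega)|_\infty\le P$.

For general $\lambda$, write $t=G(\omega)e+G(\omega)\psi$. By \eqref{cl}, $(\Delta\psi)_k=0$ whenever $d_k\le r$. Hence $\|\psi\|_*\le P\delta/r\le P/W$. By \eqref{lip}, $G(\omega)\psi$ varies on each $\mathcal C_j$ by at most $P\delta r_0/r\le P\delta/W$. If $|e|_\infty\le\delta/P$ with $P$ large enough, then the bounds on $\|e\|_*$ and $G(\omega)$ would yield \eqref{bad}. Thus $|e|_\infty>\delta/P$, which proves $|t|_\infty\le P|e|_\infty$.

Finally, suppose that $e=\alpha\one$ with $0<\alpha\le\delta/10$. Then $\Delta e=\alpha\one_{\{1\}}$, and so $\|e\|_*\le P\delta\le P/W$. By \eqref{lip}, $G(\omega)e$ varies on each $\mathcal C_j$ by at most $P\delta r_0\le P\delta/W$. Again \eqref{bad} would hold. Thus $\alpha>\delta/10$, that is, $|t|_\infty\le40\Lambda\alpha$.
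\end{proof}

We now pass to differences. Put $\tilde h:=\Delta_rh\Delta_r^{-1}$. Let $\Omega$ be the diagonal matrix with $\Omega_k=\lambda_k$ for $k\in\mathcal G$ and $\Omega_k=\omega$ otherwise. By \eqref{cl}, and since $(\Delta_rt)_j=t_j$ for $j\in\mathcal G$, system \eqref{sys} becomes
\begin{equation}\label{diff}
\Delta_rt=\tilde G(\Omega)\Delta_re,\qquad\tilde G(\Omega):=(I-i\tilde h\Omega)^{-1}\tilde h .
\end{equation}
Let $D:=\operatorname{diag}(\mu_k)$ with $\mu_k:=\min\{1,d_k/r\}$. We claim that
\begin{equation}\label{two}
|\tilde G(\Omega)|_\infty\le P,\qquad|D^{-1}\tilde G(\Omega)D|_\infty\le P .
\end{equation}
The first bound follows from Lemma~\ref{test}. For the second, let $|(\Delta_re)_k|\le\mu_k$ for all $k$. Then $t$ and $\varphi:=e+\psi$ are bounded by $P$. Moreover, $|(\Delta\varphi)_k|\le d_k/r$ whenever $d_k\le r$, and so $\|\varphi\|_*\le P/r$. For these $k$, inequality \eqref{lip} gives $|(\Delta_rt)_k|\le nd_k\|\varphi\|_*\le P\mu_k$. For the other $k$, we have $\mu_k=1$. This proves \eqref{two}. Since $0\in\nu\cos\Gamma$, both bounds apply to $\tilde h=\tilde G(0)$ as well.

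\subsection*{Removing the fine iterates}

We next show that the fine indices contribute almost nothing to the degree of $\tilde G$ in $\Omega$. Simply deleting them might create exponential growth, so we delete them recursively in time.

\begin{lemma}\label{prune}
Let $\tilde h$ be a strictly lower triangular $n\times n$ matrix, let $D=\operatorname{diag}(\mu_k)$ with $\mu_k>0$, and let $P_0\ge1$, $\theta>0$. Put $E(\Omega):=(I-i\Omega\tilde h)^{-1}i\Omega$. Suppose that the matrices $\tilde h$, $D^{-1}\tilde hD$, $E(\Omega)$ and $D^{-1}E(\Omega)D$ have norm at most $P_0$ for all $\Omega$ in a set $\mathcal O$ of diagonal matrices with $|\Omega|_\infty\le1$. Then there is a matrix $\hat E(\Omega)$, whose entries are multiaffine polynomials in the variables $\{\Omega_k\mid\mu_k>\theta\}$ alone, such that
\[
|(E(\Omega)-\hat E(\Omega))D|_\infty\le(8P_0^3)^{\lceil\log_2n\rceil}\theta\qquad(\Omega\in\mathcal O).
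\]
\end{lemma}

\begin{proof}
Put $\theta_j:=(8P_0^3)^j\theta$. For each interval of at most $2^j$ indices, we approximate the corresponding diagonal block of $E$. The approximant $\hat E$ will be multiaffine in the permitted variables of that interval, and it will satisfy $|(E-\hat E)D|_\infty\le\theta_j$ and $|\hat E|_\infty\le2P_0$ on $\mathcal O$. For a singleton $\{k\}$, take $\hat E=i\Omega_k$ if $\mu_k>\theta$, and $\hat E=0$ otherwise.

Split an interval of at most $2^{j+1}$ indices into consecutive intervals of at most $2^j$ indices, labelled $1$ and $2$. Block triangular inversion gives $E_{21}=E_{22}\tilde h_{21}E_{11}$. Let $E'$ be block lower triangular with diagonal blocks $\hat E_{11},\hat E_{22}$ and with $E'_{21}:=\hat E_{22}\tilde h_{21}\hat E_{11}$. It is multiaffine because the two intervals have disjoint variables. We have
\begin{align*}
(E_{21}-E'_{21})D_1={}&(E_{22}-\hat E_{22})D_2\,(D_2^{-1}\tilde h_{21}D_1)(D_1^{-1}E_{11}D_1)\\
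&+\hat E_{22}\tilde h_{21}(E_{11}-\hat E_{11})D_1 .
\end{align*}
Hence $|(E-E')D|_\infty\le\theta':=4P_0^2\theta_j$. Let $\Pi$ be the coordinate projection onto $\{k\mid\mu_k\ge\theta'\}$, and put $\hat E:=E'\Pi$. Then
\begin{gather*}
|\hat E|_\infty\le|E\Pi|_\infty+|(E-E')D|_\infty|D^{-1}\Pi|_\infty\le P_0+1,\\
|(E-\hat E)D|_\infty\le|(E-E')D\Pi|_\infty+|E(I-\Pi)D|_\infty\le(1+P_0)\theta'\le\theta_{j+1}.
\end{gather*}
This completes the induction.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$, $K\ge2$ and $\beta\ge C\ln\kappa\,\ln(K\kappa)$. Then every accurate $(K,\delta)$-stable algorithm with $N$ evaluations satisfies
\[
N\ge c\,\kappa\min\Big\{\frac{\kappa}{\ln K},\ \frac{\beta}{\ln\kappa\,\ln(K\kappa)}\Big\}.
\]
\end{theorem}

\begin{proof}
We may assume that $N\le\kappa^2$, so that the above constructions apply.

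\emph{Step 1: a polynomial model of the output.} We have $E=i\Omega-\Omega\tilde G\Omega$ and $\tilde G=\tilde h+\tilde hE\tilde h$. By \eqref{two}, Lemma~\ref{prune} applies with some $P_0\le P$ and with $\theta:=r_0/r=10n/W$. The indices with $\mu_k>\theta$ are exactly those that are not fine.

Let $t_n(\omega,\lambda)$ be the last coordinate of the solution of \eqref{sys} with $e=\one$. Let $Y(\omega,\lambda)$ be the last coordinate of $\Delta_r^{-1}(\tilde h+\tilde h\hat E\tilde h)\Delta_r\one$. The polynomial $Y$ is multiaffine in $\lambda$, has degree at most $2m$ in $\omega$, and has total degree at most $n$. The vector $\Delta_r\one$ is the indicator of $\{k\mid d_k>r\}$, and so it is fixed by $D$. Thus \eqref{diff} gives
\begin{equation}\label{Y}
|Y(\omega,\lambda)-t_n(\omega,\lambda)|\le nP_0^2(8P_0^3)^{\lceil\log_2n\rceil}\frac{10n}{W}\le1
\end{equation}
for $\omega\in\nu\cos\Gamma$ and $\lambda\in[-\nu,\nu]^{\mathcal G}$, provided that $C_1$ in \eqref{W} is large enough. By Lemma~\ref{test}, $|Y|\le41\Lambda$ on this set.

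\emph{Step 2: growth in the complex plane.} Let $R(\zeta)$ be the value of $Y$ when all its variables equal $\nu\cos\zeta$. Multiaffine interpolation gives
\[
R(\zeta)=\sum_{\varsigma\in\{\pm1\}^{\mathcal G}}Y(\nu\cos\zeta,\nu\varsigma)\prod_{j\in\mathcal G}\frac{1+\varsigma_j\cos\zeta}2 .
\]
Each $Y(\nu\cos\zeta,\nu\varsigma)$ is a trigonometric polynomial of degree at most $2m$, bounded by $41\Lambda$ on $\Gamma$. Since $2m\pi/M\le1/2$, inequalities \eqref{bern} bound it by $82\Lambda e^{2m|\operatorname{Im}\zeta|}$ on $\C$. Moreover, $|1+\cos\zeta|+|1-\cos\zeta|=2\cosh(\operatorname{Im}\zeta)$. Therefore
\begin{equation}\label{grow}
|R(\zeta)|\le82\Lambda\exp(2my+ny^2/2)\qquad\text{for }|\operatorname{Im}\zeta|=y .
\end{equation}
Similar estimates for bounded multiaffine polynomials appear in the theory of approximate degree; see \cite{BMTW}.

\emph{Step 3: accuracy.} By \eqref{rule}, the $f_0$-coordinate of $p_n(\zeta)$ is $-u_0(\zeta)(G(\nu\cos\zeta)\one)_n$. Lemma~\ref{red}(i) and \eqref{Y} yield
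\[
\|u_0R+s_0\|\le0.27+2\Lambda\delta+1/\sqrt\ell\le0.3
\]
in the mean-square norm on $\Gamma$. All frequencies of $u_0R+s_0$ lie in $[-n-1,4\ell+n+1]$. They are distinct modulo $M$, so this norm is the Euclidean norm of the Fourier coefficients. Consider the functional
\[
\mathcal L(f):=\sum_{|j|<\ell}\Big(1-\frac{|j|}\ell\Big)i^{2\ell+j}\hat f(2\ell+j).
\]
By \eqref{s}, $\mathcal L(s_0)\ge0.4\sqrt\ell\,\vartheta^{3\ell}\ge0.36\sqrt\ell$. The Cauchy--Schwarz inequality gives $|\mathcal L(u_0R+s_0)|\le0.3\sqrt\ell$. Hence
\begin{equation}\label{low}
|\mathcal L(u_0R)|\ge0.06\sqrt\ell .
\end{equation}

Fix $y>0$. For $k\in\{-1,0\}$, the number $\mathcal L(e^{ik\zeta}R)$ involves only the coefficients $\hat R(j)$ with $j\ge\ell$. For these $j$, we can write
\[
\hat R(j)=e^{-\ell y}e^{-y|j-\ell|}\hat R_y(j),\qquad R_y(\zeta):=R(\zeta-iy).
\]
Up to modulation and translation, the weights in $\mathcal L$ and the numbers $e^{-y|j-\ell|}$ are the Fourier coefficients of a Fej\'er kernel and of a Poisson kernel. Both kernels have normalized $L^1$ norm one, and so their convolution has norm at most one. Thus
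\[
|\mathcal L(e^{ik\zeta}R)|\le e^{-\ell y}\max_{|\operatorname{Im}\zeta|=y}|R(\zeta)| .
\]
For $k\in\{4\ell,4\ell+1\}$, only the coefficients with $j\le-\ell$ occur, and the same bound follows from $R(\zeta+iy)$. Summing over the four frequencies of $u_0$ and using \eqref{grow} and \eqref{low}, we obtain
\[
\exp\big((\ell-2m)y-ny^2/2\big)\le\frac{82\Lambda}{0.06\,\ell}\le CK\qquad\text{for all }y>0 .
\]

\emph{Step 4: conclusion.} If $m\le\ell/4$, take $y=\ell/(2n)$ to get $n\ge\ell^2/(8\ln(CK))$. If $m>\ell/4$, then \eqref{m} gives $n\ge\ell Q/4\ge\ell\beta/(8\ln W)$. Since $N\ge n/2$ and $\ell\ge\kappa/2000$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor}
Let $\kappa\ge C$.
\begin{itemize}
\item[\rm(a)] If $\beta\ge C\ln^2\kappa$, then the least number $N_*$ of evaluations of an accurate $(20,\delta)$-stable algorithm satisfies \eqref{law}. In particular, $N_*=\Theta(\kappa^2)$ when $\beta\ge\kappa\ln^2\kappa$.
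\item[\rm(b)] If $0<\delta\le\epsilon a$ and an accurate algorithm with $N\ge\kappa$ evaluations is $(K,\delta)$-stable with $K\ge2$, then
\[
\ln(K\kappa)\ge c\,\frac\kappa N\min\Big\{\kappa,\frac\beta{\ln\kappa}\Big\}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) combines Theorems~\ref{upper} and~\ref{main}. Part (b) is immediate if $\beta<C\ln\kappa\,\ln(K\kappa)$. Otherwise it follows by rearranging the bound of Theorem~\ref{main}.
\end{proof}

\begin{remark}
Let us relate these results to \cite{LMT}.

{\bf(i)} By \eqref{quasi}, \textbf{ITA} with $\gamma=1/(2L)$ and $x_0=0$ is accurate after $\lceil6\kappa\rceil$ steps of two evaluations each. Evaluation errors of size $\delta$ produce errors $\|t_{k+1}\|\le4\gamma\delta$ in \eqref{iter}. By Corollary~\ref{cor}(b), any stability constant $K\ge2$ of this algorithm is at least $\kappa^{-1}\exp(c\min\{\kappa,\beta/\ln\kappa\})$. The same holds for every accurate algorithm with $O(\kappa)$ evaluations.

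{\bf(ii)} For large $\kappa$, the Tseng maps with this stepsize cannot all be nonexpansive, since \textbf{ITA} would then be stable with an absolute constant $K$ for every $\delta$. The contractive property in \cite{LMT} must therefore be understood in the pointwise sense \eqref{quasi}.

{\bf(iii)} The obstruction does not come from a poor modulus of R-continuity. For each $B\in\mathcal M$, the inverse of $B+\epsilon I$ is single-valued and globally $\epsilon^{-1}$-Lipschitz.
\end{remark}

\section{Concluding Remarks and Future Research}\label{s5}

Under nonsummable errors, Tikhonov regularization gives \textbf{IPPA} and \textbf{ITA} comparable guarantees of final accuracy. We have shown that it does not give them comparable stability. Under the assumptions of Corollary~\ref{cor}(a), the better of the two schemes in Theorem~\ref{upper} is optimal among stable explicit algorithms up to a factor $O(\ln^2\kappa)$.

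Three questions remain open. The first is whether this factor can be removed. Our lower bound improves on the classical order $\kappa$ only when $\beta$ is large compared with $\ln^2\kappa$, and so it does not cover the coupling $\delta=\epsilon^2$ used in \cite{LMT}. The second is whether \eqref{law} persists when only the output is required to be stable. Lemma~\ref{test} uses the stability of all iterates. The third is to find the corresponding bounds in a fixed finite dimension and for randomized algorithms.

\end{document}
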